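\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\proj}{\mathrm{proj}_{\mathcal{U}}}

\title{Model-free sequential feedback optimization of locally observable plants
with a size-independent number of experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
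This paper shows that the linearization step of sequential feedback optimization can be replaced by experiments whose number does not grow with the size of the plant. We consider unknown, smooth, contractive dynamics on a graph, with noise-free sensors on only some of the cells. The steady-state sensitivity is dense in general, and finite differences need one experiment per input. Under a local observability condition, we recover it to any accuracy from a number of random experiments that depends only on the local geometry. With high probability, the resulting model-free controller has the iteration complexity of projected gradient descent with exact Jacobians. We prove that local observability holds for almost every choice of the coupling coefficients whenever the graph has subexponential growth and every cell has a short path to a sensor. For a large planar wind farm lattice with $n$ cells and $m$ sensors, placed at the turbines or on fences through them, we show that $\Theta(n/m)$ steady-state experiments are necessary and sufficient to recover the sensitivity of almost every linear plant. With isolated sensors the recovery can be badly conditioned, which lengthens the experiments but does not increase their number.
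\end{abstract}

\section{Introduction}
Feedback optimization (FO) steers a plant to an efficient steady state by running an optimization algorithm in closed loop with it \cite{survey}. Measurements take the place of the steady-state map, but not of its Jacobian. This sensitivity matrix must come from a model or from experiments, and for large plants both sources are costly.

Wind farms illustrate the difficulty. Huang and Grammatico \cite{HG} proposed sequential FO, which obtains the sensitivity by linearizing a flow model along the trajectory. They report that linearization tends to dominate the computation. They also observe oscillations on a high-fidelity simulator, which they attribute to model mismatch. Experiments on the plant itself involve no mismatch. However, wakes carry the effect of a turbine far downstream, so the sensitivity is dense, and finite differences perturb the turbines one at a time.

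Our starting point is the formula used in \cite{HG}. The sensitivity $C(I-A)^{-1}B$ is dense, but $A$ and $B$ come from a spatial discretization and are sparse. One experiment returns a number at every sensor. A count of unknowns therefore suggests that a few experiments could suffice, however many inputs there are. There are three obstacles: most of the state is hidden, the data depend nonlinearly on $A$, and a physical plant cannot be run in adjoint mode.

This paper shows that, on a planar lattice, the count is nevertheless correct up to a constant factor for almost every plant. The recovery uses only linear algebra, and it gives a sequential FO scheme that needs no model.

\subsection{Related work}
\textbf{Feedback Optimization.} Fixed approximate sensitivities are analyzed in \cite{colombino}, and sequentially updated ones in \cite{HG}. Model-free FO estimates gradients from perturbed cost values, with iteration bounds that grow with the number of inputs \cite{He}. The schemes in \cite{picallo,bianchin} identify the sensitivity from data under persistent excitation of the inputs. Model-based and model-free directions are combined in \cite{graybox,hybrid}.

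\textbf{Recovery of Matrices and Networks.} Sparse Jacobians can be estimated from few differences \cite{CPR}. Dense hierarchical matrices can be recovered from products with the matrix and its transpose \cite{LLY}. Self-adjoint elliptic solution operators can be approximated from polylogarithmically many full-field solves \cite{SO}, and approximation without the adjoint is studied in \cite{BHOT}.

When every node is measured, it is known that sparsity reduces the number of experiments through node-wise regression \cite{gardner}. Hidden nodes can be eliminated \cite{GW}, but the resulting network is dense if they form one connected region. Generic identifiability with partial measurements is characterized by disjoint paths in \cite{HGB}, with the transfer matrix taken as known. Closest in spirit to our estimator are the local subspace method of \cite{HV} and the localized use in \cite{AYM} of Willems' fundamental lemma \cite{willems}. To our knowledge, no earlier result recovers a dense sensitivity exactly from a size-independent number of forward experiments when the sensors are isolated points in a connected hidden medium.

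\subsection{Contributions}
Under smoothness and contraction assumptions of the kind made in \cite{HG}, we make three contributions.

\textbf{Linearization by Experiment:} For locally observable plants, we recover the sensitivity from $2s+2$ experiments, where $s$ counts the boundary cells and the inputs of one local window. This number does not depend on the accuracy, the contraction rate or the total number of inputs. In closed loop, we obtain convergence to stationarity, and linear convergence to the exact optimum if the reduced cost is strongly convex.

\textbf{Generic Local Observability:} On graphs of subexponential growth in which every cell has a short path to a sensor, local observability holds for almost all coupling coefficients. The window radius is independent of the size of the graph. The closed-loop result then applies to almost every small local linear perturbation of an analytic plant.

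\textbf{A Sharp Law for Planar Farms:} For the lattice layouts of Section~\ref{sec:farm} and almost every linear plant, the number of sensors times the least number of experiments for exact recovery is of the order of the number of cells. The lower bound covers adaptive and randomized schemes, including those that use transients.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:alg} gives the algorithm and its analysis. Section~\ref{sec:obs} establishes local observability, Section~\ref{sec:farm} treats planar farms, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\dagger$ for the pseudoinverse and $\proj$ for the projection onto $\cU$. Index sets used as subscripts select entries, rows or submatrices.

\section{Problem formulation}\label{sec:problem}
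Consider the plant
\begin{equation}\label{plant}
x^+=f(x,u)+w,\qquad y=Cx,
\end{equation}
with $x\in\R^n$, $u\in\R^p$ and a constant disturbance $w$. Both $f$ and $w$ are unknown. We call the indices $1,\dots,n$ \emph{cells}. The matrix $C$ selects a set $\cS$ of $m$ cells, the \emph{sensors}, and the other cells are \emph{hidden}.

\begin{assum}\label{as:dyn}
On $\R^n\times\R^p$, the map $f$ has a Lipschitz continuous Jacobian, $\|\nabla_xf\|\le\rho_f<1$ and $\|\nabla_uf\|\le G$.
\end{assum}

Set $\tau:=1/(1-\rho_f)$. Each input $u$ has a unique steady state $\phi(u)$, and we let $h(u):=C\phi(u)$. Denote by $A(u)$ and $B(u)$ the partial Jacobians of $f$ at $(\phi(u),u)$. The sensitivity is
\begin{equation}\label{sens}
H(u):=\nabla h(u)=C\,(I-A(u))^{-1}B(u).
\end{equation}
It satisfies $\|H\|\le\tau G$ and is Lipschitz continuous, with a constant $L_H$. The goal is to solve
\begin{equation}\label{opt}
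\min_{u\in\cU}\ F(u):=J(u,h(u)).
\end{equation}

\begin{assum}\label{as:cost}
The set $\cU$ is convex and compact. The known cost $J$ has an $L_J$-Lipschitz gradient and satisfies $\|\nabla_yJ\|\le G_y$.
\end{assum}

Then $\nabla F$ is Lipschitz continuous on $\cU$, with a constant $L_F>0$. An \emph{experiment} holds an input constant for some time and then reads the sensors once.

The spatial structure is a directed graph on the cells. It contains all loops, and $f_i$ can depend on $x_j$ only if there is an arc $j\to i$. Distances are measured in the underlying undirected graph. Let $\cB_i(r)$ be the ball of radius $r$ around $i$, and let $b$ be a nondecreasing integer-valued function with $|\cB_i(r)|\le b(r)$ for all $i$ and $r$. For a set $\cW$ of cells, $\partial\cW$ denotes the cells outside $\cW$ with an arc into $\cW$, and $\cI(\cW)$ denotes the inputs that enter some $f_i$ with $i\in\cW$.

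\begin{assum}\label{as:sens}
From every cell, a directed path of length at most $\ell$ leads to a sensor.
\end{assum}

The case $\ell=0$ is full state measurement, which is the setting analyzed in \cite{HG}. For larger $\ell$, the following property takes its place.

\begin{defn}\label{def:obs}
A matrix $A$ is \emph{locally observable with radius $R$} if, with $M:=I-A$, there is $\Gamma\ge1$ such that
\begin{equation}\label{obs}
|x_i|^2\le\Gamma^2\left(\|(Mx)_{\cB_i(R)}\|^2+\|x_{\cS\cap\cB_i(R)}\|^2\right)\quad\text{for all cells }i\text{ and all }x\in\R^n .
\end{equation}
We denote the least such constant by $\Gamma_R(A)$, and set $\Gamma_R(A)=\infty$ if there is none.
\end{defn}

In words, the nearby equations and the nearby sensors determine each cell. We fix $R$ and write $\Gamma(u):=\Gamma_R(A(u))$. The controller never reconstructs the hidden cells, so \eqref{obs} is used only in the analysis.

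\section{Model-free sequential FO algorithm and convergence results}\label{sec:alg}
\subsection{Algorithm design}
To each sensor $a\in\cS$ we attach the window $\cW_a:=\cB_a(R+\ell+1)$, and we set
\begin{equation}\label{s}
s:=\max\Big\{1,\ \max_{a\in\cS}\big(|\partial\cW_a|+|\cI(\cW_a)|\big)\Big\}.
\end{equation}
The only structural information given to the controller is the list of sensors and inputs in each window.

The rest of the plant acts on a window only through its boundary. Hence the local responses lie in a subspace of dimension at most $s$, and $s$ random experiments span this subspace in all windows at once. We predict the response to a new input by asking for an output that is consistent with the data in every window.

Specifically, let the columns of $\Omega\in\R^{p\times k}$ be probing directions, and let $\hat Y\approx H\Omega$ be the measured responses. For $y\in\R^m$, $v\in\R^p$ and $\eta>0$, define
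\begin{equation}\label{Q}
D_a:=\begin{bmatrix}\hat Y_{\cS\cap\cW_a}\\ \Omega_{\cI(\cW_a)}\end{bmatrix},\qquad
z_a:=\begin{bmatrix}y_{\cS\cap\cW_a}\\ v_{\cI(\cW_a)}\end{bmatrix},\qquad
\mathcal Q(y,v):=\sum_{a\in\cS}z_a^\top\big(D_aD_a^\top+\eta^2I\big)^{-1}z_a .
\end{equation}
The form $\mathcal Q$ is positive definite in $y$, because every sensor lies in its own window. Therefore
\begin{equation}\label{Hhat}
\hat Hv:=\arg\min_{y\in\R^m}\mathcal Q(y,v)
\end{equation}
defines a matrix $\hat H$. If $\Lambda$ is the matrix of $\mathcal Q$, then $\hat H=-\Lambda_{yy}^{-1}\Lambda_{yv}$, so a product with $\hat H^\top$ costs one sparse positive definite solve.

Let $x_0$ be the initial state and $c_x:=\max\{1,\|x_0-\phi(u_0)\|,\tau G(1+\operatorname{diam}\cU)\}$. Here and below, the plant constants can be replaced by upper bounds.

\medskip
\noindent\rule{\linewidth}{0.6pt}\\
\textbf{Algorithm 1} Model-Free Sequential Feedback Optimization\\[-6pt]
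\rule{\linewidth}{0.3pt}\\
\textbf{Initialization:} input $u_0\in\cU$\\
\textbf{Offline Phase:}
\begin{enumerate}
\item Set $k=2s+1$ and $\alpha=1/L_F$, and choose sequences $r_t,\eta_t\in(0,1]$.
\end{enumerate}
\textbf{Online Phase (at each iteration $t$):}
\begin{enumerate}\setcounter{enumi}{1}
\item Draw $\zeta$ uniformly from $[0,r_t]$ and set $\tilde u_t=u_t+\zeta(u_0-u_t)$. Independently, draw $\Omega=[\omega_1\cdots\omega_k]$ with independent standard Gaussian entries. Set
\[
\delta=\frac{\eta_t}{(1+L_H)(1+\|\Omega\|_F^2)},\qquad
T_t=\Big\lceil\tau\log\frac{8\sqrt k\,c_x}{\delta\eta_t}\Big\rceil .
\]
\item Experiments: hold each of $\tilde u_t,\ \tilde u_t+\delta\omega_1,\dots,\tilde u_t+\delta\omega_k$ for $T_t$ steps, and read $y^0,\dots,y^k$.
\item Sensitivity: compute \eqref{Hhat} with $\eta=\eta_t$ and $\hat Y=[\,y^1-y^0\ \cdots\ y^k-y^0\,]/\delta$.
\item Update: $u_{t+1}=\proj(u_t-\alpha\hat g_t)$, where $\hat g_t=\nabla_uJ(\tilde u_t,y^0)+\hat H^\top\nabla_yJ(\tilde u_t,y^0)$.
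\end{enumerate}
\vspace{-8pt}\rule{\linewidth}{0.6pt}
\medskip

The random shift in step 2 avoids exceptional operating points at which local observability fails. The probes leave $\cU$ by at most $\eta_t$.

\subsection{Convergence analysis}
We first bound the error of the estimate \eqref{Hhat}. Let $c_0:=12\tau(1+G)\sqrt{b(1)b(\ell)}$.

\begin{thm}\label{th:rec}
Let Assumptions \ref{as:dyn} and \ref{as:sens} hold. Fix $u$ with $\Gamma(u)<\infty$, let $H=H(u)$, and let $\Omega\in\R^{p\times k}$ be standard Gaussian with $k\ge s$. There is an almost surely finite random variable $Z$, depending only on $H$ and $\Omega$, with the following property. If $\hat Y=H\Omega+E$ and $\|E_{\cS\cap\cW_a}\|\le\eta$ for all $a\in\cS$, then
\begin{equation}\label{rec}
\|\hat H-H\|_F\le c_0\,\Gamma(u)\,Z\,\eta .
\end{equation}
If $k\ge2s+1$, then $\mathbb E Z^2\le m$.
\end{thm}

Taking $E=0$ and $\eta\to0$ shows that $s$ exact products $H\omega_j$ determine $H$. The error $E$ may depend on $\Omega$ in any way. For $k\ge2s+1$, the root-mean-square error per row of $H$ is at most $c_0\Gamma(u)\eta$, with no further dependence on $n$ or $p$.

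In closed loop, $\Gamma$ need not be bounded. It is enough that it is rarely large.

\begin{assum}\label{as:gam}
There are $\Gamma_0\ge1$ and $\nu\ge0$ such that, for all $u\in\cU$, all $r,\lambda\in(0,1]$ and $\zeta$ uniform on $[0,r]$,
\[
\mathbb P\big(\Gamma(u+\zeta(u_0-u))>\Gamma_0(\lambda r)^{-\nu}\big)\le\lambda .
\]
\end{assum}

This holds with $\nu=0$ if $\Gamma\le\Gamma_0$ on $\cU$. Given $\lambda\in(0,1)$ and tolerances $\epsilon_t\in(0,1]$, set
\begin{equation}\label{par}
\lambda_t=\frac{\lambda}{3(t+1)(t+2)},\qquad r_t=\frac{\epsilon_t}{3c_1},\qquad
\eta_t=\frac{r_t(\lambda_tr_t)^\nu}{\Gamma_0}\sqrt{\frac{\lambda_t}{m}},
\end{equation}
where $c_1:=\max\{1,\,L_F\operatorname{diam}\cU,\,L_J(1+\tau G),\,c_0G_y\}$. We measure stationarity by the gradient mapping $\mathcal G(u):=L_F\big(u-\proj(u-\nabla F(u)/L_F)\big)$.

\begin{thm}\label{th:loop}
Let Assumptions \ref{as:dyn}--\ref{as:sens} and \ref{as:gam} hold, and run Algorithm 1 with the parameters \eqref{par}. Each iteration uses $2s+2$ experiments. With probability at least $1-\lambda$, for all $t$,
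\begin{equation}\label{loop}
\|\hat g_t-\nabla F(u_t)\|\le\epsilon_t,\qquad
T_t\le1+\tau\log\frac{8\sqrt k\,c_x(1+L_H)(1+pk/\lambda_t)}{\eta_t^2}.
\end{equation}
On this event, the following statements hold.
\begin{enumerate}
\item[(i)] $\sum_{t\ge0}\|\mathcal G(u_t)\|^2\le8L_F\big(F(u_0)-\min_{\cU}F\big)+10\sum_{t\ge0}\epsilon_t^2$.
\item[(ii)] Let $F$ be $\mu$-strongly convex on $\cU$, with $0<\mu<L_F$ and minimizer $u^*$. Set $\varrho=\sqrt{1-\mu/L_F}$ and take $\epsilon_t=\varrho^{t+1}/((t+1)(t+2))$. Then
\[
\|u_t-u^*\|\le\varrho^t\big(\|u_0-u^*\|+1/L_F\big).
\]
\end{enumerate}
\end{thm}

Thus the iteration complexity is that of projected gradient descent with the true sensitivity. For fixed $\nu$, the quantities $p$, $m$ and $\Gamma_0$ enter the duration of an experiment only through a logarithm.

\begin{rem}
Contraction alone gives a weaker saving. Truncating the Neumann series in \eqref{sens} approximates $H$ within $\epsilon$ by a matrix of range $O(\tau\log(\tau G/\epsilon))$, to which \cite{CPR} applies. That approach may need as many experiments as there are inputs within this range. It saves nothing when wakes cross the whole farm. The number $s$ depends on neither $\tau$ nor $\epsilon$.
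\end{rem}

\section{Local observability with sparse sensors}\label{sec:obs}
It remains to find out when \eqref{obs} holds with a radius that does not grow with the plant. If the sensors cut the graph into small pieces, it always does.

\begin{lem}\label{lem:fence}
Suppose that, after the sensors are removed, any two cells in the same connected component are at distance at most $R-1$. Then $\Gamma_R(A)\le\sqrt2\,\tau$ for every $A$ supported on the arcs with $\|A\|\le\rho_f$.
\end{lem}

Sensors at turbines separate nothing. However, the number of sensors in a ball grows like its volume, while the number of unknown influences from outside grows like its boundary. The next theorem turns this comparison into \eqref{obs}.

\begin{thm}\label{th:gen}
Let Assumption \ref{as:sens} hold and set $q:=\ell+b(\ell)$. Let $j\ge1$ satisfy $b(jq)<2^j$, and set $R:=jq$. Then each hidden cell $i$ has an associated minor $\Delta_i$ of $I-A$, chosen from the graph and the sensors alone, such that the following hold for matrices $A$ supported on the arcs.
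\begin{enumerate}
\item[(i)] $\Delta_i$ is a nonzero polynomial in the entries of $A$. If $\|A\|\le1$, then
\[
\Gamma_R(A)\le\max\Big\{1,\ \max_{i\notin\cS}\frac{2^{\,b(R)+1}}{|\Delta_i|}\Big\}.
\]
In particular, almost every such $A$ is locally observable with radius $R$.
\item[(ii)] Let $A$ be obtained from any $A_0$ by adding independent uniform $[-\sigma,\sigma]$ variables on all arcs, where $\sigma>0$ and $\|A_0\|+\sigma b(1)\le1$. Then, with probability at least $1-\lambda$,
\[
\Gamma_R(A)\le2\,(n/\lambda)^2\,(8/\sigma)^{b(R)} .
\]
\end{enumerate}
\end{thm}

If the growth is subexponential, that is, $\log b(r)=o(r)$, then a suitable $j$ exists and depends only on $b$ and $\ell$. For polynomial growth, $R=O(q\log q)$. If in addition each $f_i$ involves a bounded number of inputs, then $s$ is bounded independently of $n$, $m$ and $p$.

For an analytic plant, it suffices to have genericity at one operating point.

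\begin{cor}\label{cor:an}
Let Assumptions \ref{as:dyn}--\ref{as:sens} hold, let $f$ be real analytic, and take $R$ as in Theorem \ref{th:gen}. If no $\Delta_i$ vanishes at $A(u_0)$, then Assumption \ref{as:gam} holds. In particular, for almost every matrix $\Theta$ supported on the arcs with $\|\Theta\|<1-\rho_f$, Theorem \ref{th:loop} applies to the plant with dynamics $f(x,u)+\Theta(x-\phi(u_0))$.
\end{cor}

\begin{rem}\label{rem:cond}
In Corollary \ref{cor:an}, the constants $\Gamma_0$ and $\nu$ depend on the plant, and we do not bound them uniformly in its size. They affect the duration and the amplitude of the experiments, but not their number. We have $\nu=0$ under Lemma \ref{lem:fence}, and also for locally observable linear plants. Bounded sensor noise can be included in $E$ in Theorem \ref{th:rec}, but it leaves an error floor proportional to $\Gamma$. This factor is moderate under Lemma \ref{lem:fence}, whereas the bound in Theorem \ref{th:gen}(ii) is exponential in $b(R)$.
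\end{rem}

\section{Application to wind farm control}\label{sec:farm}
\subsection{Flow dynamics and sensor layouts}
Let the cells be the lattice $\{0,\dots,N\ell\}^2$, with $\ell\ge2$ and $N\ge2\ell$. The arcs are the loops and both directions between nearest neighbors. A turbine stands at every cell whose two coordinates are multiples of $\ell$, and it has one input, which enters only that cell. Thus $n=(N\ell+1)^2$ and $p=(N+1)^2$.

A scalar model of the wake deficit with this structure is
\begin{equation}\label{wake}
x_i^+=x_i+\sum_{j\sim i}c_{ij}(x_j-x_i)-d_ix_i+\psi_i(x_i,u)+w_i .
\end{equation}
Here $c_{ij}$ describes transport and mixing, $d_i$ describes wake recovery, and $\psi_i$ is the turbine force, which vanishes at the other cells. At a given state and input, the coefficients $(c_{ij},d_i)$ correspond to the entries of $\nabla_xf$ by an affine bijection. A statement about almost every $A$ is therefore a statement about almost every heterogeneous medium.

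We consider two layouts. With \emph{turbine sensors}, only the turbine cells are measured. With \emph{fences} of spacing $\ell'$, where $\ell'$ divides $\ell$, a cell is measured if one of its coordinates is a multiple of $\ell'$. The case $\ell'=1$ is full state measurement.

\subsection{Number of experiments}
\begin{thm}\label{th:up}
There is an absolute constant $c$ for which the following hold.
\begin{enumerate}
\item[(i)] With turbine sensors, Theorem \ref{th:gen} and Corollary \ref{cor:an} hold with $R=96\ell^2$, and $s\le c\,n/m$.
\item[(ii)] With fences, Assumption \ref{as:sens} holds with $\ell'$ in place of $\ell$. For $R=2\ell'$, every plant that satisfies Assumption \ref{as:dyn} has $\Gamma\le\sqrt2\,\tau$, and $s\le c\,n/m$.
\end{enumerate}
\end{thm}

With turbine sensors, $n/m$ is about $\ell^2$, whatever the number of turbines. For the converse, consider the linear plants $x^+=Ax+Bu$ with $x_0=0$, where the known matrix $B$ adds each input to its turbine cell. Let $\mathcal A$ be the open convex set of matrices $A$ supported on the arcs with $\|A\|<1$.

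\begin{thm}\label{th:low}
\begin{enumerate}
\item[(i)] Let $\cS$ be any set of $m$ cells that contains the turbines. Consider a measurable scheme, possibly adaptive and randomized, that applies arbitrary inputs and reads the sensors $k$ times, at finite times or in exact steady state. If $km<n/21$, then for almost every $A\in\mathcal A$ the scheme returns $H$ with probability zero.
\item[(ii)] With turbine sensors, there is a family of plants with $\|A\|\le1/2$ on which no scheme determines $H$ from fewer than $p-1$ exact steady-state experiments.
\end{enumerate}
\end{thm}

Theorems \ref{th:rec}, \ref{th:up} and \ref{th:low}(i) together show that, for both layouts, the least number of exact steady-state experiments that determine $H$ for almost every $A\in\mathcal A$ is
\[
\Theta(n/m).
\]
Part (ii) shows that, with turbine sensors, ``almost every'' cannot be replaced by ``every''. The lower bound concerns the sensitivity, which is what a linearization step delivers. It is not a lower bound for every method of solving \eqref{opt}.

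\begin{rem}
The constants in Theorem \ref{th:up}(i) are large, so that result concerns scaling and gives no saving for a farm of a few dozen turbines. The proof of Theorem \ref{th:rec} uses only that the linearized steady-state equations $Mx=Bv$ are local, with bounds on $M$, $M^{-1}$ and $B$. It therefore applies, after scaling, to implicit models such as WFSim \cite{wfsim} wherever $M$ is invertible and \eqref{obs} holds. Theorem \ref{th:gen} treats the coefficients as independent, so it does not verify \eqref{obs} for models whose coefficients are tied by incompressibility.
\end{rem}

\section{Conclusion}\label{sec:concl}
For locally observable contractive plants with noise-free readings, the sensitivity needed by sequential FO can be measured with a number of experiments set by the local geometry. On graphs of subexponential growth, sensors at bounded spacing give local observability for almost all coupling coefficients. On the planar lattices considered here, the optimal number of experiments for exact recovery is of the order of the number of cells per sensor.

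Open questions include the optimal number in three dimensions, the true noise amplification with isolated sensors, and generic local observability within the class of incompressible flow models.

\appendix
\section*{Appendix A. Proof of Theorem \ref{th:rec}}
Write $M=I-A(u)$, $B=B(u)$ and $\Gamma=\Gamma(u)$. Then $\|M\|\le2$ and $\|M^{-1}\|\le\tau$. Let $G_a$ be the matrix that maps $v$ to the vector $z_a$ formed from $(Hv,v)$. Then $D_a=G_a\Omega+\bar E_a$, where $\bar E_a$ is $E_{\cS\cap\cW_a}$ padded with zero rows, so $\|\bar E_a\|\le\eta$.

\emph{Step 1: local relations that determine the output.} By \eqref{obs}, the functional $x\mapsto x_i$ factors with norm at most $\Gamma$ through $x\mapsto((Mx)_{\cB_i(R)},x_{\cS\cap\cB_i(R)})$. Hence
\[
I=K_1M+K_2C,
\]
where row $i$ of $[K_1\ K_2]$ has norm at most $\Gamma$ and involves only cells and sensors in $\cB_i(R)$. Define
\[
P:=\begin{bmatrix}MK_2\\ I-CK_2\end{bmatrix},\qquad
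Q:=\begin{bmatrix}(I-MK_1)B\\ CK_1B\end{bmatrix}.
\]
The vector $x=M^{-1}Bv$ satisfies $x=K_1Bv+K_2Hv$. Multiplying by $M$ and by $C$ gives $PH=Q$. Moreover, $[\,CM^{-1}\ \ I\,]P=I$. Therefore, for all $y$ and $v$,
\begin{equation}\label{A1}
\|y-Hv\|^2\le2\tau^2\|Py-Qv\|^2 .\tag{A.1}
\end{equation}

Each row of $[P\ {-Q}]$ is indexed by a cell $i$ and involves only the sensors and inputs of $\cB_i(R+1)$. The rows of $M$ have absolute sum at most $2\sqrt{b(1)}$, so each row of $[P\ {-Q}]$ has norm at most
\[
\kappa:=3\sqrt{b(1)}\,(1+G)\,\Gamma .
\]
Assign the row to a sensor $a$ within distance $\ell$ of $i$. Then $\cB_i(R+1)\subseteq\cW_a$, and each sensor receives at most $2b(\ell)$ rows.

\emph{Step 2: the rank of a window.} The rows of $M$ indexed by $\cW_a$ are independent and supported on $\cW_a\cup\partial\cW_a$. The solutions $(x_{\cW_a\cup\partial\cW_a},v_{\cI(\cW_a)})$ of $(Mx-Bv)_{\cW_a}=0$ therefore form a space of dimension $|\partial\cW_a|+|\cI(\cW_a)|$. The range of $G_a$ lies in a linear image of this space, so $s_a:=\operatorname{rank}G_a\le s$.

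Let the columns of $U_a$ be an orthonormal basis of the row space of $G_a$. Then $\Omega_a:=U_a^\top\Omega$ is a standard Gaussian $s_a\times k$ matrix, and it has full row rank almost surely. Set
\[
Z^2:=\sum_{a\in\cS}\|\Omega_a^\dagger\|_F^2 .
\]
For $k\ge s_a+2$, the mean of the inverse Wishart distribution gives $\mathbb E\|\Omega_a^\dagger\|_F^2=s_a/(k-s_a-1)$; see \cite[Prop.~10.1]{HMT}. Hence $\mathbb EZ^2\le m$ if $k\ge2s+1$.

\emph{Step 3: the true response has a small cost.} Given $v$, set $\beta_a:=\Omega_a^\dagger U_a^\top v$. Then
\[
G_av=G_a\Omega\beta_a=D_a\beta_a-\bar E_a\beta_a .
\]
Any vector $z=D_a\beta+\eta e$ satisfies $z^\top(D_aD_a^\top+\eta^2I)^{-1}z\le\|\beta\|^2+\|e\|^2$. Consequently,
\begin{equation}\label{A2}
\mathcal Q(\hat Hv,v)\le\mathcal Q(Hv,v)\le2\sum_{a\in\cS}\|\Omega_a^\dagger U_a^\top v\|^2 .\tag{A.2}
\end{equation}

\emph{Step 4: a small cost forces a small error.} Let $\pi^\top$ be a row of $[P\ {-Q}]$ assigned to $a$, restricted to the window. Since $PH=Q$, we have $\pi^\top G_a=0$, and so $\|D_a^\top\pi\|\le\eta\kappa$. The Cauchy--Schwarz inequality gives
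\[
|\pi^\top z_a|^2\le2\eta^2\kappa^2\;z_a^\top(D_aD_a^\top+\eta^2I)^{-1}z_a .
\]
Summing over the rows yields $\|Py-Qv\|^2\le4b(\ell)\eta^2\kappa^2\,\mathcal Q(y,v)$. Take $y=\hat Hv$, apply \eqref{A1} and \eqref{A2}, and sum over the standard basis vectors $v$. We obtain
\[
\|\hat H-H\|_F^2\le16\tau^2b(\ell)\kappa^2\eta^2Z^2=c_0^2\Gamma^2\eta^2Z^2 .\qquad\square
\]

\section*{Appendix B. Proof of Theorem \ref{th:loop}}
Every applied input $u$ lies within distance one of $\cU$. Since
\[
\|x^+-\phi(u_0)\|\le\rho_f\|x-\phi(u_0)\|+G\|u-u_0\|,
\]
the state and all the relevant steady states stay within $c_x$ of $\phi(u_0)$. Each reading therefore differs from its steady-state value by at most $2c_xe^{-T_t/\tau}\le\delta\eta_t/(4\sqrt k)$. Together with Taylor's theorem, this gives
\[
\|\hat Y-H(\tilde u_t)\Omega\|_F\le\tfrac12L_H\delta\|\Omega\|_F^2+\tfrac12\eta_t\le\eta_t .
\]
The matrix $\Omega$ is independent of $\tilde u_t$ and of the past, so Theorem \ref{th:rec} applies at $\tilde u_t$. Using also $\|y^0-h(\tilde u_t)\|\le\eta_t$ and $\|\tilde u_t-u_t\|\le r_t\operatorname{diam}\cU$, we get
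\begin{equation}\label{B1}
\|\hat g_t-\nabla F(u_t)\|\le c_1\big(r_t+\eta_t+\Gamma(\tilde u_t)Z\eta_t\big).\tag{B.1}
\end{equation}

By Assumption \ref{as:gam} and Markov's inequality, each of the bounds
\[
\Gamma(\tilde u_t)\le\Gamma_0(\lambda_tr_t)^{-\nu},\qquad Z^2\le m/\lambda_t,\qquad\|\Omega\|_F^2\le pk/\lambda_t
\]
fails with probability at most $\lambda_t$. Since $3\sum_t\lambda_t=\lambda$, all of them hold for all $t$ with probability at least $1-\lambda$. The first two bound the right side of \eqref{B1} by $3c_1r_t=\epsilon_t$, and the third bounds $T_t$. This proves \eqref{loop}.

For (i), let $d_t=u_{t+1}-u_t$. The projection gives $\hat g_t^\top d_t\le-L_F\|d_t\|^2$. Hence
\[
F(u_{t+1})-F(u_t)\le-\tfrac{L_F}{2}\|d_t\|^2+\epsilon_t\|d_t\|\le-\tfrac{L_F}{4}\|d_t\|^2+\epsilon_t^2/L_F .
\]
By nonexpansiveness, $\|\mathcal G(u_t)\|^2\le2L_F^2\|d_t\|^2+2\epsilon_t^2$. Summing over $t$ proves (i).

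For (ii), an exact projected gradient step of size $1/L_F$ reduces the distance to $u^*$ by the factor $\varrho$ \cite[Thm.~10.29]{beck}. Thus $\|u_{t+1}-u^*\|\le\varrho\|u_t-u^*\|+\epsilon_t/L_F$. Divide by $\varrho^{t+1}$ and sum. \hfill$\square$

\section*{Appendix C. Proofs of Lemma \ref{lem:fence} and Theorem \ref{th:gen}}
At a sensor, \eqref{obs} holds with $\Gamma=1$. We therefore fix a hidden cell $i$ and write $\cB(r)=\cB_i(r)$.

\emph{Proof of Lemma \ref{lem:fence}.} Let $\mathcal H$ be the component of $i$. Then $\partial\mathcal H\subseteq\cS$ and $\mathcal H\cup\partial\mathcal H\subseteq\cB(R)$. The claim follows from
\[
x_{\mathcal H}=(I-A_{\mathcal H\mathcal H})^{-1}\big((Mx)_{\mathcal H}+A_{\mathcal H,\partial\mathcal H}\,x_{\partial\mathcal H}\big).\qquad\square
\]

\emph{Proof of Theorem \ref{th:gen}.} Step 1 is the Dulmage--Mendelsohn decomposition \cite{DM}. Step 2 is a ball-growing argument.

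\emph{Step 1: a matching.} Form a bipartite graph whose rows are the cells of $\cB(R)$ and whose columns are the cells of
\[
\mathcal K:=\cB(R+1)\setminus(\cS\cap\cB(R)).
\]
Row $v$ is adjacent to column $v'$ if $v'\to v$. Fix a maximum matching. Let $\cD$ be the set of columns that can be reached from an unmatched column by an alternating path, including the unmatched columns themselves. Let $\cN$ be the set of rows adjacent to $\cD$.

By maximality, every row of $\cN$ is matched, and its partner lies in $\cD$. The columns $\cC:=\mathcal K\setminus\cD$ are all matched, to a set $\cR$ of rows that is disjoint from $\cN$. Put
\[
\Delta_i:=\det M_{\cR\cC}.
\]
This minor has order at most $b(R)$. It is a nonzero polynomial, because the product of the matched entries is one of its terms. The rows $\cR$ of $M$ are supported on $\cC\cup(\cS\cap\cB(R))$.

\emph{Step 2: $i\in\cC$.} Suppose that $i\in\cD$, and define
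\[
V(r):=|\cD\cap\cB(r)|,\qquad S(r):=|(\cN\setminus\cD)\cap\cB(r)| .
\]
Let $r\le R$. Because of the loops, $\cD\cap\cB(r)\subseteq\cN$. The rows in $\cN\cap\cB(r)$ are matched to distinct columns in $\cD\cap\cB(r+1)$. Hence
\begin{equation}\label{C1}
V(r+1)\ge V(r)+S(r).\tag{C.1}
\end{equation}

Now let $\ell\le r\le R$ and $v\in\cD\cap\cB(r-\ell)$. The path from $v$ to a sensor in Assumption \ref{as:sens} stays in $\cB(r)$ and ends outside $\cD$. Its first cell outside $\cD$ belongs to $\cN\setminus\cD$ and is within distance $\ell$ of $v$. Each such cell arises from at most $b(\ell)$ cells $v$, so
\[
S(r)\ge V(r-\ell)/b(\ell).
\]
Applying \eqref{C1} at the $b(\ell)$ consecutive radii starting from $r+\ell$ gives
\begin{equation}\label{C2}
V(r+q)\ge2V(r)\qquad\text{whenever }r+q\le R.\tag{C.2}
\end{equation}
Since $V(0)=1$, we obtain $2^j\le V(jq)\le b(jq)$. This contradicts the choice of $j$.

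\emph{Step 3: the bounds.} If $\Delta_i\ne0$, then
\[
x_{\cC}=M_{\cR\cC}^{-1}\big((Mx)_{\cR}-M_{\cR,\cS\cap\cB(R)}\,x_{\cS\cap\cB(R)}\big).
\]
From $\|M\|\le2$ we get $\|M_{\cR\cC}^{-1}\|\le2^{b(R)-1}/|\Delta_i|$. As $i\in\cC$, inequality \eqref{obs} holds at $i$ with the constant $\sqrt5\cdot2^{b(R)-1}/|\Delta_i|$. This proves (i).

For (ii), the perturbation has norm at most $\sigma b(1)$, so $\|A\|\le1$. If $\xi$ is uniform on $[-\sigma,\sigma]$, then
\[
\mathbb E|a\xi+a'|^{-1/2}\le2\sigma^{-1/2}|a|^{-1/2}\quad\text{for all real }a\ne0\text{ and }a'.
\]
The determinant $\Delta_i$ is affine in the perturbation of a matched entry. Up to sign, the coefficient is the complementary minor, which contains the other matched entries. Integrating the matched entries one at a time gives $\mathbb E|\Delta_i|^{-1/2}\le(4/\sigma)^{b(R)/2}$. By Markov's inequality and a union bound, with probability at least $1-\lambda$ every hidden cell satisfies
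\[
|\Delta_i|\ge(\lambda/n)^2(\sigma/4)^{b(R)} .
\]
Now apply (i). \hfill$\square$

\section*{Appendix D. Proof of Corollary \ref{cor:an}}
We use the following sublevel estimate \cite{CCW}. If a smooth real function satisfies $|\varphi^{(j)}|\ge c$ on an interval, with $j\ge1$, then the subset where $|\varphi|<\epsilon$ has length at most $C_j(\epsilon/c)^{1/j}$.

By the analytic implicit function theorem, $\phi$ is analytic. Hence, for each hidden cell $i$,
\[
\varphi_i(u,\zeta):=\Delta_i\big(A(u+\zeta(u_0-u))\big)
\]
is analytic. Since $\varphi_i(u,1)=\Delta_i(A(u_0))\ne0$, at every point of $\cU\times[0,1]$ some $\zeta$-derivative of $\varphi_i$ is nonzero, possibly the one of order zero.

By compactness, $\cU\times[0,1]$ is covered by finitely many products of a relatively open set and an interval, on each of which one such derivative is bounded away from zero. Let $\nu\ge1$ bound all the orders that occur, for all $i$. The sublevel estimate gives a constant $C'$ such that, for all $u\in\cU$ and $\epsilon>0$,
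\[
\big|\{\zeta\in[0,1]:\min_i|\varphi_i(u,\zeta)|<\epsilon\}\big|\le C'\epsilon^{1/\nu}.
\]
Take $\epsilon=(\lambda r/C')^\nu$. Then Theorem \ref{th:gen}(i) yields Assumption \ref{as:gam} with $\Gamma_0=\max\{1,2^{b(R)+1}C'^{\,\nu}\}$.

The perturbed plant is analytic and contractive, and it has the same graph. Its steady state at $u_0$ is still $\phi(u_0)$, and its Jacobian there is $A(u_0)+\Theta$. For almost every $\Theta$, no $\Delta_i$ vanishes at this matrix. \hfill$\square$

\section*{Appendix E. Proof of Theorem \ref{th:up}}
On the lattice we can take $b(r)=5r^2$ for $r\ge1$. A ball of radius $r$ has at most $4(r+1)$ boundary cells and contains at most $(2r/\ell+1)^2$ turbines.

(i) Assumption \ref{as:sens} holds. Put $q=6\ell^2\ge\ell+b(\ell)$ and $R=16q$. In Appendix C, only the final contradiction in Step 2 has to be replaced; \eqref{C1} and \eqref{C2} remain valid. If $N\ell<q$, then $\cB(R)$ is the whole lattice. The loops then match every column, so $\cD$ is empty. We may therefore suppose that $N\ell\ge q$ and, for a contradiction, that $i\in\cD$.

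First, the connected component $\cD_0$ of $i$ in $\cD$ is not contained in $\cB(R)$. Suppose it were. The rows $\cD_0$ are matched into $\cD$, and their only neighbors in $\cD$ lie in $\cD_0$. By counting, every column of $\cD_0$ is matched to a row of $\cD_0$. An alternating path that ends at $i$, traced backwards, then never leaves $\cD_0$. It cannot start at an unmatched column, which contradicts $i\in\cD$.

Hence $\cD\cap\cB(q)$ contains a lattice path from $i$ to a cell at distance $q$. This path meets at least $q/2$ parallel lattice lines. On each of them, choose a segment of $q+1$ cells that meets the path. These segments lie in $\cB(2q)$. Each one is either contained in $\cD$ or contains a cell of $\cN\setminus\cD$. Thus $V(2q)\ge q^2/4$ or $S(2q)\ge q/4$. As $S$ is nondecreasing, \eqref{C1} gives $V(3q)\ge q^2/4$ in both cases. Thirteen applications of \eqref{C2} yield
\[
V(16q)\ge2048\,q^2>1280\,q^2=b(16q),
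\]
which is a contradiction.

The windows have radius at most $97\ell^2$, so $s=O(\ell^2)$. Since $m\ell^2\le4n$, we get $s=O(n/m)$.

(ii) Every cell is within distance $\ell'$ of a fence, and the hidden components have diameter less than $2\ell'$. Lemma \ref{lem:fence} therefore applies. The windows have radius at most $4\ell'$, so $s\le20\ell'+81$. Finally, $m\le4n/\ell'$. \hfill$\square$

\section*{Appendix F. Proof of Theorem \ref{th:low}}
\emph{Step 1: the map $A\mapsto H$ has rank at least $n/21$ almost everywhere.} The map is rational, so it suffices to find one matrix $A$, not necessarily in $\mathcal A$, at which $I-A$ is invertible and the differential has this rank. We use an acyclic planar network, as in the parametrization of totally positive matrices \cite{FZ}.

Place $\lfloor N/(2\ell)\rfloor^2$ disjoint tiles of side $2\ell^2$ in the lattice, each with a turbine at its lower left corner. In the coordinates $\{0,\dots,2\ell^2-1\}^2$ of a tile, give weight one to the arcs listed below and weight zero to all others. The indices $a,a'$ range over $\{0,\dots,\ell-1\}$.
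\begin{itemize}
\item \emph{Block:} all rightward and upward arcs inside $[\ell^2,2\ell^2)\times[0,\ell^2)$.
\item \emph{Input wires:} from the turbine $(a\ell,a'\ell)$, go up by $\ell-1-a$ cells and then right until the block is reached.
\item \emph{Output wires:} from the top of the block in column $\ell^2+a'\ell+a$, go up to height $\ell^2+a\ell$ and then left to the sensor $(\ell^2+a'\ell,\ \ell^2+a\ell)$.
\end{itemize}
Outside the block, the wires are pairwise disjoint. Each of the $\ell^2$ rows of the block is fed by its own input, and each of its $\ell^2$ columns leads to its own sensor. The network is acyclic, so the entries of $H$ are sums of path weights.

For a block cell $(X,Y)$, let $H_{X,Y}$ be the entry from the input of row $Y$ to the sensor of column $X$. Let $\vartheta_{X,Y}$ be the weight of the upward arc that leaves $(X,Y)$. Then $\partial H_{X,Y}/\partial\vartheta_{X',Y'}$ counts the paths through that arc. It is zero unless $X'\le X$ and $Y'\ge Y$, and it equals one if $(X',Y')=(X,Y)$. This Jacobian is thus unit triangular in a suitable order, and has rank $\ell^4$. Different tiles do not interact. Since $N\ge2\ell$ and $N\ell\ge8$, the total rank is at least
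\[
\Big(\frac{N}{4\ell}\Big)^2\ell^4=\frac{N^2\ell^2}{16}\ge\frac{n}{21}.
\]

\emph{Step 2: adaptive schemes.} Let $d\ge n/21$ be the generic rank, and suppose that $km<d$. By Fubini's theorem, it is enough to show that a deterministic scheme succeeds only on a null set. Suppose that it succeeds on a set of positive measure. List its $km$ scalar readings in order. Once the earlier readings are fixed, so are the inputs, and the next reading is an analytic function of $A\in\mathcal A$.

For $j=0,\dots,km$, we construct a connected analytic submanifold $\mathcal A_j\subseteq\mathcal A$ and a subset $\mathcal E_j$ of positive volume in $\mathcal A_j$ with two properties:
\begin{itemize}
\item the restriction of $H$ to $\mathcal A_j$ has rank at least $d-j$ everywhere;
\item on $\mathcal E_j$, the scheme succeeds and its first $j$ readings are constant.
\end{itemize}
For $j=0$, take a ball on which the rank is $d$ and in which the success set has positive measure.

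Given $\mathcal A_j$ and $\mathcal E_j$, let $\psi$ be the analytic function that gives the next reading on $\mathcal E_j$. If $\psi$ is constant on $\mathcal A_j$, keep both sets. Otherwise, the differential of $\psi$ on $\mathcal A_j$ is nonzero almost everywhere. Choose an analytic coordinate box in which $\psi$ is one of the coordinates and $\mathcal E_j$ has positive volume. By Fubini's theorem, $\mathcal E_j$ has positive volume in some slice $\{\psi=\text{const}\}$. Let $\mathcal A_{j+1}$ be this slice and $\mathcal E_{j+1}=\mathcal E_j\cap\mathcal A_{j+1}$. The rank drops by at most one.

On $\mathcal E_{km}$, the scheme always returns the same answer, and this answer is correct. Hence $H$ is constant on a set of positive volume, and by analyticity it is constant on $\mathcal A_{km}$. This contradicts $d-km\ge1$ and proves (i).

\emph{Step 3: the exceptional family.} With turbine sensors, the hidden cells form a connected set. Orient a spanning tree of this set towards a neighbor of one sensor $a_0$, and add the arc from that neighbor to $a_0$. Give all these arcs the weight $1/8$. From every other sensor $a$, add one arc to a neighboring cell, with weight $\vartheta_a\in(0,1/8)$. All other weights are zero.

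Each row and column of $A$ has at most four nonzero entries, so $\|A\|\le1/2$. In steady state,
\[
y_a=u_a\quad(a\ne a_0),\qquad y_{a_0}=u_{a_0}+\sum_{a\ne a_0}\gamma_a\vartheta_au_a,
\]
with fixed constants $\gamma_a>0$. Each experiment gives one linear equation for the $p-1$ numbers $\vartheta_a$. After fewer than $p-1$ experiments, a segment of parameters is consistent with the data, and its points have different sensitivities. This proves (ii). \hfill$\square$

\begin{thebibliography}{99}\small
\bibitem{AYM} C. Amo Alonso, F. Yang, N. Matni. Data-driven distributed and localized model predictive control. \emph{IEEE Open J. Control Syst.}, 1, 2022.
\bibitem{beck} A. Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.
\bibitem{bianchin} G. Bianchin, M. Vaquero, J. Cort\'es, E. Dall'Anese. Online stochastic optimization for unknown linear systems: data-driven synthesis and controller analysis. arXiv:2108.13040.
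\bibitem{wfsim} S. Boersma, B. Doekemeijer, M. Vali, J. Meyers, J.-W. van Wingerden. A control-oriented dynamic wind farm model: WFSim. \emph{Wind Energy Sci.}, 3, 2018.
\bibitem{BHOT} N. Boull\'e, D. Halikias, S. E. Otto, A. Townsend. Operator learning without the adjoint. \emph{J. Mach. Learn. Res.}, 25, 2024.
\bibitem{CCW} A. Carbery, M. Christ, J. Wright. Multidimensional van der Corput and sublevel set estimates. \emph{J. Amer. Math. Soc.}, 12, 1999.
\bibitem{colombino} M. Colombino, J. W. Simpson-Porco, A. Bernstein. Towards robustness guarantees for feedback-based optimization. \emph{IEEE Conf. Decision and Control}, 2019.
\bibitem{CPR} A. R. Curtis, M. J. D. Powell, J. K. Reid. On the estimation of sparse Jacobian matrices. \emph{J. Inst. Math. Appl.}, 13, 1974.
\bibitem{DM} A. L. Dulmage, N. S. Mendelsohn. Coverings of bipartite graphs. \emph{Canad. J. Math.}, 10, 1958.
\bibitem{FZ} S. Fomin, A. Zelevinsky. Total positivity: tests and parametrizations. \emph{Math. Intelligencer}, 22, 2000.
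\bibitem{gardner} T. S. Gardner, D. di Bernardo, D. Lorenz, J. J. Collins. Inferring genetic networks and identifying compound mode of action via expression profiling. \emph{Science}, 301, 2003.
\bibitem{GW} J. Gon\c{c}alves, S. Warnick. Necessary and sufficient conditions for dynamical structure reconstruction of LTI networks. \emph{IEEE Trans. Automat. Control}, 53, 2008.
\bibitem{HV} A. Haber, M. Verhaegen. Subspace identification of large-scale interconnected systems. \emph{IEEE Trans. Automat. Control}, 59, 2014.
\bibitem{HMT} N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. \emph{SIAM Rev.}, 53, 2011.
\bibitem{survey} A. Hauswirth, Z. He, S. Bolognani, G. Hug, F. D\"orfler. Optimization algorithms as robust feedback controllers. \emph{Annu. Rev. Control}, 57, 2024.
\bibitem{He} Z. He, S. Bolognani, J. He, F. D\"orfler, X. Guan. Model-free nonlinear feedback optimization. arXiv:2201.02395.
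\bibitem{graybox} Z. He, S. Bolognani, M. Muehlebach, F. D\"orfler. Gray-box nonlinear feedback optimization. arXiv:2404.04355.
\bibitem{HGB} J. M. Hendrickx, M. Gevers, A. S. Bazanella. Identifiability of dynamical networks with partial node measurements. \emph{IEEE Trans. Automat. Control}, 64, 2019.
\bibitem{HG} S. Huang, S. Grammatico. Sequential feedback optimization with application to wind farm control. arXiv:2507.15127.
\bibitem{hybrid} S. Huang, S. Grammatico. Hybrid sequential feedback optimization for wind farm power maximization. arXiv:2609.17859.
\bibitem{LLY} L. Lin, J. Lu, L. Ying. Fast construction of hierarchical matrix representation from matrix--vector multiplication. \emph{J. Comput. Phys.}, 230, 2011.
\bibitem{picallo} M. Picallo, L. Ortmann, S. Bolognani, F. D\"orfler. Adaptive real-time grid operation via online feedback optimization with sensitivity estimation. \emph{Electr. Power Syst. Res.}, 212, 2022.
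\bibitem{SO} F. Sch\"afer, H. Owhadi. Sparse recovery of elliptic solvers from matrix-vector products. \emph{SIAM J. Sci. Comput.}, 46, 2024.
\bibitem{willems} J. C. Willems, P. Rapisarda, I. Markovsky, B. De Moor. A note on persistency of excitation. \emph{Systems Control Lett.}, 54, 2005.
\end{thebibliography}
\end{document}
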